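# Optimal Joint Estimation of Eigenvalues and Eigenvectors in the Spiked Population Model with Dependent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ samples in $\mathbb R^p$, with $N/p\to\delta$, from a population with $r$ spikes and unknown eigenvectors. The noise is Gaussian. The $r$ spiked coordinates are uncorrelated, but their joint law is non-Gaussian and may have any dependence. The joint limit law of the extreme sample eigenvalues is known, and it depends on four moments. We find the best joint limit law that any estimator can have. We prove local asymptotic normality, calculate the exact local minimax covariance matrix of the $r$ spikes, and construct an estimator that attains it. The sample eigenvalues are strictly inefficient, and their loss is an explicit quadratic expression in the gap between the sample eigenvector angles and the optimal angles. A spike far below the Baik–Ben Arous–Péché threshold can still be estimated at rate $N^{-1/2}$ through its dependence on other spikes. We also obtain the optimal eigenvector angles and their Gaussian fluctuations, jointly with the eigenvalue estimates.

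## 1 Introduction

Let $x_1,\dots,x_N$ be independent and identically distributed vectors in $\mathbb R^p$, and let $X$ be the data matrix. We want to estimate the few eigenvalues of $\mathbb E x_ix_i^T$ that differ from one, together with their eigenvectors. Call a matrix with orthonormal columns a *frame*. Our assumptions are as follows.

- We have $x_i=U\xi_i+(I-UU^T)\eta_i$. Here $U$ is an unknown $p\times r$ frame, and $\eta_i$ is standard Gaussian and independent of $\xi_i\in\mathbb R^r$.
- The factor $\xi$ has density $e^h$ with respect to the standard Gaussian measure $\gamma_r$. The function $h$ is smooth, and its derivatives of every positive order are bounded. We write $\mathcal H$ for the class of such normalized $h$.
- The matrix $\Sigma=\mathbb E\xi\xi^T=\operatorname{diag}(\alpha_1,\dots,\alpha_r)$ has entries $\alpha_1>\dots>\alpha_r$, none equal to one. We put $\lambda_j=\alpha_j-1$ and $\Lambda=\Sigma-I$.
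- The rank $r$ is fixed, and $N/p\to\delta\in(0,\infty)$.

The class $\mathcal H$ contains the law of $v+z$ for every bounded random vector $v$ and independent standard Gaussian $z$. It also contains every smooth positive density that agrees with the standard Gaussian density outside a compact set. Thus spikes on both sides of one are allowed. We do not require $\mathbb E\xi=0$.

This is Johnstone's spiked population model [16], with a general law for the spiked coordinates as in Bai and Yao [3] and Shi [20]. It is also the model of non-Gaussian component analysis [10, 19]. A spike produces an isolated sample eigenvalue when $\delta\lambda_j^2>1$ [4, 5]. Paul [18] and Bai and Yao [3] found the fluctuations of such eigenvalues. Shi [20] found the joint law for different spikes, eigenvectors included, and observed that it depends only on four moments of $\xi$. Later work treats general eigenvectors [7] and confidence intervals across the phase transition [11].

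These theorems describe one procedure, principal component analysis (PCA). They leave open how accurately the spikes can be known. For Gaussian data and one supercritical spike, Dharmawansa, Johnstone and Onatski [14] proved, for spiked F-ratios, that the spectrum is locally asymptotically normal and that the top eigenvalue is asymptotically sufficient. For non-Gaussian factors, PCA eigenvectors can be improved [24]. The optimal first-order error is given by a variational formula in several related models [9, 13, 17]. For multi-index models such a formula was obtained in [2], under a technical assumption on the interpolation. First-order formulas do not determine errors of size $N^{-1/2}$, which is the scale of the eigenvalue problem.

In this paper we solve the problem at that scale, for any finite number of dependent factors. We use Talagrand's cavity method [21], which El Alaoui, Krzakala and Jordan [15] used to obtain optimal overlap concentration in the rank-one spiked Wigner model. We also use the Hamilton–Jacobi approach [13], the overlap concentration arguments of [8, 12], and the blowing-up idea of [1]. Several spikes create two difficulties that are absent for one. The Hamilton–Jacobi nonlinearity need not be convex, and we handle this by averaging along a single ordered direction. The quadratic form governing the fluctuations is indefinite, because the factors can be rotated, and we show that it is nevertheless nondegenerate.

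We write $\preceq$ for the semidefinite order and $|\cdot|$ for the Euclidean or Frobenius norm. The letter $z$ denotes an independent standard Gaussian vector. An event is *overwhelming* if its complement has probability at most $e^{-cN}$ for some $c>0$ and all large $N$. Estimators may be randomized.

The main theorems are stated in Subsections 1.1 and 1.2, and proved in Sections 2 and 3. Both sections use a central limit theorem for posterior averages, which is proved in Section 4. Section 5 concludes.

### 1.1 Main result for eigenvalues

For $0\preceq Q\prec I$ put $\Gamma=I-Q$ and
$$\omega=Q\xi+(Q\Gamma)^{1/2}z,\qquad f(\omega)=\int e^{h(\omega+\Gamma^{1/2}y)}\,\gamma_r(dy).$$
Let $A=\nabla\log f(\omega)$, $H=\nabla^2\log f(\omega)$, $J=\mathbb EAA^T$ and $\mathcal E(Q)=\mathbb E\log f(\omega)$. Equivalently, $\mathcal E(Q)$ is the relative entropy of $Q^{1/2}\xi+\Gamma^{1/2}z$ with respect to $\gamma_r$. Define
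$$\Phi_\delta(Q)=\tfrac12\operatorname{tr}Q+\tfrac12\log\det(I-Q)+\delta\,\mathcal E(Q).$$

**Definition 1.1.** We call $\delta$ *regular* if $\Phi_\delta$ has a unique maximizer $Q$, this maximizer is positive definite, and the Hessian of $\Phi_\delta$ at $Q$ is negative definite.

**Proposition 1.1.** (i) Almost every $\delta$ for which a maximizer is positive definite is regular.

(ii) Suppose the coordinates can be listed so that, for each $j$, either $\delta\lambda_j^2>1$ or the conditional mean of $\xi_j$ given the earlier coordinates is not identically zero. Then every maximizer is positive definite.

From now on $\delta$ is regular and $Q$ is the maximizer. Put $T=Q^{-1}-I$ and
$$\mathcal V^*_{jk}=\operatorname{Cov}(\xi_j^2,\xi_k^2)+4\alpha_jT_{jj}\mathbb 1_{j=k}-2(\delta\lambda_j\lambda_k-1)\,T_{jk}^2 .\tag{1.1}$$

We next define the estimator. Let $\mathcal G$ be the group of orthogonal matrices preserving $h$. They commute with $\Sigma$, so they are sign changes. The *cell* of a frame $U'$ is the set of frames $U$ with $\operatorname{tr}(U'^TU)\ge\operatorname{tr}(U'^TUO)$ for all $O\in\mathcal G$.

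Form the posterior proportional to $\exp\sum_ih(U^Tx_i)$ under the uniform prior, and restrict it to the cell of one posterior draw. Let $M$ and $A_i$ be the means of $U$ and $\nabla h(U^Tx_i)$ under this measure. Set
$$\hat Q=M^TM,\quad \hat\Gamma=I-\hat Q,\quad \omega_i=M^Tx_i-\hat\Gamma A_i,\quad \hat J=\frac1N\sum_iA_iA_i^T,\quad \hat\Omega=\frac1N\sum_i\omega_i\omega_i^T .$$
Let $\hat\alpha_1\ge\dots\ge\hat\alpha_r$ be the roots $a$ of
$$\det\Big(\hat\Omega-\hat Q-(a-1)\big(\hat Q-\tfrac Np\hat\Gamma\hat J\hat\Gamma\big)\Big)=0,\tag{1.2}$$
clipped to $[0,\alpha_1+1]$. If $\hat Q-\frac Np\hat\Gamma\hat J\hat\Gamma$ is not positive definite, set every $\hat\alpha_j=1$.

Here $h$ is only a working law, and the data may come from another $h'\in\mathcal H$. Let $\alpha(h')$ be the ordered eigenvalues of $\mathbb E_{h'}\xi\xi^T$. Let $\|\cdot\|_{C^5}$ be the supremum norm of a function and its first five derivatives. For $c\in\mathbb R^r$, define the minimax risk
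$$\mathcal R_N(\epsilon,c)=\inf_{\hat a}\ \sup_{U,\ \|h'-h\|_{C^5}\le\epsilon}\ N\,\mathbb E_{h',U}\big(\hat a-c^T\alpha(h')\big)^2 .$$

**Theorem 1.1.** (a) Suppose the data come from $h_N\in\mathcal H$, where $\|h_N-h\|_{C^5}\to0$ at any speed. Then
$$\sqrt N\,(\hat\alpha-\alpha(h_N))\Rightarrow\mathcal N(0,\mathcal V^*),$$
and the second moments converge.

(b) For every $c\in\mathbb R^r$,
$$\lim_{\epsilon\downarrow0}\liminf_{N}\mathcal R_N(\epsilon,c)=\lim_{\epsilon\downarrow0}\limsup_{N}\mathcal R_N(\epsilon,c)=c^T\mathcal V^*c .$$

For the comparison with PCA, take the setting of [20]: $\mathbb E\xi=0$, $\delta>1$, and $\delta\lambda_j^2>1$ for all $j$. The standard estimator of $\alpha_j$ equates the $j$-th isolated sample eigenvalue to $a+\frac pN\frac a{a-1}$. By [20, Theorem 1.1] and the delta method, its limiting covariance is
$$\mathcal V^{\rm PCA}_{jk}=\operatorname{Cov}(\xi_j^2,\xi_k^2)+2\alpha_jT^0_{jj}\mathbb 1_{j=k},\qquad T^0=\operatorname{diag}\Big(\frac{\alpha_j}{\delta\lambda_j^2-1}\Big).$$
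By [20, Theorem 1.3], $T^0_{jj}$ is the limiting squared tangent of the angle between the $j$-th sample and population eigenvectors.

**Corollary 1.1.** In this setting $T\prec T^0$ and $\mathcal V^*\prec\mathcal V^{\rm PCA}$, and
$$\mathcal V^{\rm PCA}_{jk}-\mathcal V^*_{jk}=2(\delta\lambda_j\lambda_k-1)\,(T^0-T)_{jk}^2 .$$

**Remark 1.1.** In [20], two isolated eigenvalues are asymptotically independent when $\operatorname{Cov}(\xi_j^2,\xi_k^2)=0$. Formula (1.1) shows that efficient estimates are also coupled through $T_{jk}$, which is defined by the whole law of $\xi$.

**Remark 1.2.** Let $\xi=v+z$ in $\mathbb R^2$. Take $v_1$ bounded and symmetric, with $v_1^2$ nonconstant and $\delta(\mathbb Ev_1^2)^2>1$, and let $v_2=\epsilon(v_1^2-\mathbb Ev_1^2)$. The coordinates of $\xi$ are centered and uncorrelated. For small $\epsilon\neq0$, the second spike produces no isolated sample eigenvalue. Since $\mathbb E\xi_1^2\xi_2\ne0$, Proposition 1.1(ii) applies. So for almost every such $\delta$, both spikes are estimable at rate $N^{-1/2}$. That one learned direction can expose another is the staircase effect studied in [22].

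The lower bound comes from a description of the local experiment. Define
$$\varsigma=A\omega^T-(H+AA^T)Q,\qquad \varsigma_w=\operatorname{tr}(w\varsigma)\quad(w\in\mathbb R^{r\times r}),$$
$$\mathfrak K(w,w')=\delta^{-1}\operatorname{tr}\big(T^{-1}(w+w^T)T^{-1}w'\big)-\mathbb E\varsigma_w\varsigma_{w'} .$$
Lemma 2.2 shows that the symmetric form $\mathfrak K$ is nondegenerate. For square integrable functions $\phi,\psi$ of $\omega$, let $w(\psi)$ solve $\mathfrak K(w(\psi),w')=\mathbb E\psi\varsigma_{w'}$ for all $w'$, and put
$$\mathcal I(\phi,\psi)=\operatorname{Cov}\big(\phi,\ \psi+\varsigma_{w(\psi)}\big).\tag{1.3}$$
This bilinear form is symmetric and continuous on $L^2$. Let $\mathbb P_h$ be the law of $X$ when $U$ is uniform.

**Theorem 1.2.** Let $g$ be a smooth $\mathcal G$-invariant function, bounded together with all its derivatives, with $\mathbb Eg(\xi)=0$. Put $\psi=\mathbb E[g(\xi)\mid\omega]$, and let $h_N\in\mathcal H$ equal $h+g/\sqrt N$ plus a constant. Then, under $\mathbb P_h$,
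$$\log\frac{d\mathbb P_{h_N}}{d\mathbb P_h}=\Delta_N(g)-\tfrac12\mathcal I(\psi,\psi)+o_p(1),$$
where $\Delta_N(g)$ is linear in $g$ and $\Delta_N(g)\Rightarrow\mathcal N(0,\mathcal I(\psi,\psi))$.

### 1.2 Main result for eigenvectors

In this subsection the data come from $h$, and $U$ is uniform. For a frame $V$, the eigenvalues of $U^TVV^TU$ are the squared cosines of the principal angles between the spans of $U$ and $V$. Let $\hat V=M\hat Q^{-1/2}$.

**Theorem 1.3.** Fix $k$ and $\epsilon>0$. There is $c>0$ such that, for large $N$, every estimator $V$ taking values in the $p\times k$ frames satisfies
$$\mathbb P\big(U^TVV^TU\preceq Q+\epsilon I\big)\ge1-e^{-cN}.$$
The event $|U^T\hat V\hat V^TU-Q|\le\epsilon$ is overwhelming.

Thus the eigenvalues of $T$ are the squared tangents of the optimal angles.

**Theorem 1.4.** Suppose $N/p=\delta+o(N^{-1/2})$. Then $\sqrt N(\hat\alpha-\alpha)$ and $\sqrt N(U^T\hat V\hat V^TU-Q)$ converge jointly to a centered Gaussian pair $(\mathsf a,\mathsf E)$. For symmetric $\mathsf C$, let $W$ solve $\Gamma^{-1}W\Gamma^{-1}-\delta\,\mathbb E[HWH]=\delta\mathsf C$. Then
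$$\operatorname{Var}\operatorname{tr}(\mathsf{CE})=4\,\mathbb E\big[(WA)^T(\Gamma^{-1}+H)WA\big]+\operatorname{Var}(A^TWA)-\frac2\delta\operatorname{tr}(T^{-1}WT^{-1}W),$$
$$\operatorname{Cov}\big(\mathsf a_j,\operatorname{tr}(\mathsf{CE})\big)=\operatorname{Cov}\big((Q^{-1}\omega)_j^2,\ A^TWA\big)+2\lambda_jW_{jj}.$$

## 2 Asymptotic behavior for eigenvalues

### 2.1 Properties of $A(\omega)$

The law of $\omega$ has density $f$ with respect to $\mathcal N(0,Q)$. Given $\omega$, the law of $\xi$ is $\mathcal N(\omega,\Gamma)$ reweighted by $e^h$. Hence $A=\mathbb E[\nabla h(\xi)\mid\omega]$ is bounded, and so are its derivatives. Gaussian integration by parts gives
$$\mathbb E[\xi\mid\omega]=\omega+\Gamma A,\quad \operatorname{Cov}(\xi\mid\omega)=\Gamma(\Gamma^{-1}+H)\Gamma,\quad \mathbb EA\omega^T=\Lambda Q,\quad \mathbb EH=\Lambda-J.\tag{2.1}$$
In particular $\Gamma^{-1}+H\succ0$.

The function $\mathcal E$ extends smoothly to $0\preceq Q\preceq I$. Differentiating with the heat equation gives
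$$\nabla\mathcal E=\tfrac12J,\qquad \nabla^2\mathcal E[x,x']=\tfrac12\mathbb E\operatorname{tr}(HxHx').\tag{2.2}$$
The second expression is nonnegative when $x,x'\succeq0$. So both $\mathcal E$ and $J$ are increasing in $Q$.

**Lemma 2.1.** For any $\delta>0$, every maximizer of $\Phi_\delta$ satisfies $\delta J=Q\Gamma^{-1}$. Moreover, Proposition 1.1(ii) holds.

*Proof.* At a maximizer, $2\nabla\Phi_\delta=\delta J-Q\Gamma^{-1}$ is negative semidefinite and is supported on $\ker Q$. Its compression to $\ker Q$ is that of $\delta J\succeq0$. Hence it vanishes.

If $v\in\ker Q$, then $v^TA=0$ almost surely, and (2.1) gives $Q\Lambda v=0$. So $\ker Q$ is invariant under $\Lambda$, and is spanned by coordinate vectors. Let $e_j$ be one of them. The second derivative of $\Phi_\delta$ along $e_je_j^T$ is
$$\tfrac12(\delta\,\mathbb EH_{jj}^2-1)\ge\tfrac12(\delta\lambda_j^2-1),$$
so $\delta\lambda_j^2\le1$.

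Also $\mathbb E[\xi_j\mid\omega]=A_j=0$. Now $\omega$ is a nondegenerate Gaussian observation of the coordinates outside $\ker Q$, and Gaussian convolution is injective. So $\xi_j$ has conditional mean zero given those coordinates. Taking $j$ to be the first kernel coordinate in the list contradicts the hypothesis. ∎

On $r\times r$ matrices, define $(x,y)_\Gamma=\operatorname{tr}(\Gamma^{-1}x\Gamma^{-1}y)$ and
$$\begin{aligned}\mathcal K_1x&=x-\delta\Gamma\,\mathbb E[HxH]\,\Gamma,&\mathcal K_2x&=\delta\Gamma\,\mathbb E[(\Gamma^{-1}+H)xAA^T]\,\Gamma,\\ \mathcal K_3x&=QxQ-\tfrac\delta2\Gamma\operatorname{Cov}(A^TxA,AA^T)\Gamma,&\mathcal Kx&=\mathcal K_1x+(\mathcal K_2x)^T .\end{aligned}$$
The Hessian of $\Phi_\delta$ is $-\frac12(x,\mathcal K_1x)_\Gamma$.

For Hermitian $x$, let $x^\sharp=(x^2)^{1/2}$. Splitting $x$ into positive and negative parts shows that, for symmetric $L$,
$$\operatorname{tr}(LxLx)\le\operatorname{tr}(Lx^\sharp Lx^\sharp).\tag{2.3}$$

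Integration by parts against the density of $\omega$ gives
$$\mathbb E\phi\,\varsigma_w=\mathbb E\big[\nabla\phi^TQwA\big].\tag{2.4}$$
Put $k_{\mathsf C}=\omega^TQ^{-1}\mathsf CQ^{-1}\omega$ for symmetric $\mathsf C$. By (2.1) and (2.4),
$$\mathbb Ek_{\mathsf C}\,\varsigma_w=2\operatorname{tr}(\mathsf Cw\Lambda).\tag{2.5}$$

**Lemma 2.2.** The operators $\mathcal K_1$ and $\mathcal K$ are invertible, and
$$(Qw',\mathcal K(Qw))_\Gamma=\delta\,\mathfrak K(w,w').\tag{2.6}$$

*Proof.* The operator $\mathcal K_1$ preserves symmetric matrices and antisymmetric matrices. On the former it is positive definite, by regularity. Suppose $\mathcal K_1x=0$ with $x\neq0$ antisymmetric. Apply (2.3) to the Hermitian matrix $\tilde x=i\Gamma^{-1/2}x\Gamma^{-1/2}$ and to $L=\Gamma^{1/2}H\Gamma^{1/2}$. The real symmetric matrix $x'=\Gamma^{1/2}\tilde x^\sharp\Gamma^{1/2}$ then has $(x',\mathcal K_1x')_\Gamma\le0$, which is impossible.

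Put $y=Qw$ and $y'=Qw'$. By definition,
$$(y',\mathcal Ky)_\Gamma=(y',y)_\Gamma-\delta\,\mathbb E\operatorname{tr}(y'HyH)+\delta\,\mathbb E\big[(yA)^T(\Gamma^{-1}+H)y'A\big].\tag{2.7}$$
The variable $\varsigma_w$ is the divergence of the vector field $yA$ for the law of $\omega$. The negative logarithm of the density of this law has Hessian $Q^{-1}-H$. Two integrations by parts therefore give
$$\mathbb E\varsigma_w\varsigma_{w'}=\mathbb E\operatorname{tr}(yHy'H)+\mathbb E\big[(yA)^T(Q^{-1}-H)y'A\big].$$
Add $\delta$ times this to (2.7). The terms containing $H$ cancel. Using $\delta J=T^{-1}$ and $\Gamma^{-1}+Q^{-1}=Q^{-1}\Gamma^{-1}$, we obtain (2.6).

By (2.7), $\mathfrak K$ is positive definite on the space where $Qw$ is symmetric. For antisymmetric $w$ we have $\mathfrak K(w,w)=-\mathbb E\varsigma_w^2$. If this is zero, then (2.5) shows that $w$ commutes with $\Lambda$, so $w=0$. Thus $\mathfrak K$ is positive definite on a subspace of dimension $r(r+1)/2$ and negative definite on one of dimension $r(r-1)/2$. It is therefore nondegenerate, and $\mathcal K$ is invertible. ∎

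### 2.2 Central limit theorem for posterior averages

Let the data come from $h_N$, as in Theorem 1.1(a), with a uniform true frame $U^0$. Let $U^1,U^2,\dots$, called replicas, be independent draws from the working posterior restricted to the cell of $U^0$. Write $\langle\cdot\rangle$ for the average over replicas and $\nu$ for the total expectation. Put
$$R_{ab}=U^{aT}U^b,\qquad y^a_i=U^{aT}x_i,\qquad B_N=\nu(R_{01}),\qquad Q_N=\nu(R_{12}).$$
By Jensen's inequality, $B_N^TB_N\preceq Q_N\preceq I$.

For any pair $(B,Q')$ with $B^TB\preceq Q'\preceq I$, define a *reference array* by
$$Q_{aa}=I,\qquad Q_{0a}=Q_{a0}^T=B,\qquad Q_{ab}=Q'\quad(a\ne b,\ a,b\ge1).$$
Define also a *reference law* $\mathbb E_*$. Under it, $y^0$ has the true factor law, and $\omega=B^Ty^0+(Q'-B^TB)^{1/2}z$. Given $(y^0,\omega)$, the variables $y^1,y^2,\dots$ are independent, with law $\mathcal N(\omega,I-Q')$ reweighted by $e^h$.

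We use $(B,Q')=(B_N,Q_N)$. In the limit $B=Q'=Q$ and $h_N=h$, the variables $y^0,y^1,\dots$ are independent copies of $\xi$ given $\omega$.

Let $\Psi$ be a smooth function of finitely many $y^a$, with all derivatives of polynomial growth. Put
$$\zeta(\Psi)=N^{-1/2}\sum_i\big(\Psi(y_i)-\mathbb E_*\Psi\big),\qquad \rho_{ab}=\sqrt N\,(R_{ab}-Q_{ab}).$$
A *linear statistic* is a sum $Z=\zeta(\Psi_Z)+\sum\operatorname{tr}(\mathsf C_{ab}\rho_{ab})$ with finitely many terms and fixed coefficients.

For $\Psi=\Psi(y^1,y^2)$, let $\tilde\phi(\omega_1,\omega_2)$ be the mean of $\Psi$ when $y^1,y^2$ are independent, with the laws of $\xi$ given $\omega=\omega_1$ and $\omega=\omega_2$. Put $\phi(\omega)=\tilde\phi(\omega,\omega)$. Inside expectations, derivatives of $\tilde\phi$ are evaluated at $\omega_1=\omega_2=\omega$.

**Theorem 2.1.** (a) We have $B_N,Q_N\to Q$. With $\Gamma_N=I-Q_N$ and $J_N=\mathbb E_*[\nabla h(y^1)\nabla h(y^2)^T]$,
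$$B_N^TB_N=Q_N-\tfrac Np\Gamma_NJ_N\Gamma_N+O(N^{-1}).\tag{2.8}$$

(b) Any finite family of linear statistics and their posterior means converges to a centered Gaussian vector, with convergence of second moments. The limit does not depend on the sequence $(h_N)$.

(c) There is a centered Gaussian process $\Delta$, linear in its argument and with covariance $\mathcal I$, such that jointly
$$\langle\rho_{12}\rangle\Rightarrow\rho,\qquad \langle\zeta(\Psi)\rangle\Rightarrow\Delta(\phi)+\mathbb E[\nabla_1^T\rho\,\nabla_2\tilde\phi]$$
for $\Psi=\Psi(y^1,y^2)$. The expectation is over $\omega$ only, and
$$\mathcal K_1\rho=\delta\,\Gamma\,\Delta(AA^T+\varsigma)\,\Gamma .\tag{2.9}$$

We also need the following fact. The functions $\mathbb E[g(\xi)\mid\omega]$, with $g$ smooth and bounded together with its derivatives, are dense in $L^2$. Indeed, a function $\phi$ orthogonal to all of them has $\mathbb E[\phi(\omega)\mid\xi]=0$. Then $\phi=0$, by injectivity of Gaussian convolution.

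### 2.3 Finishing the proofs

*Proof of Theorem 1.1(a).* The estimator is rotation invariant, so we may take $U$ uniform. By (3.4) below, the posterior restricted to the cell of a posterior draw agrees with $\langle\cdot\rangle$ up to an element of $\mathcal G$ and an exponentially small error in total variation. The roots of (1.2) are unchanged by $\mathcal G$. So we may compute them with $\langle\cdot\rangle$.

The matrices in (1.2) are polynomials in $\langle R_{12}\rangle$ and in the posterior means of the sample averages of
$$\nabla h(y^1)\nabla h(y^2)^T,\qquad y^1\nabla h(y^2)^T,\qquad y^1y^{2T}.$$
Replace these four quantities by their reference values. We have $\mathbb E_*[y^1-\Gamma_N\nabla h(y^1)\mid\omega]=\omega$. Hence $\hat\Omega-\hat Q$ becomes $B_N^T(\mathbb E_{h_N}\xi\xi^T-I)B_N$. By (2.8), the other matrix in (1.2) becomes $B_N^TB_N+O(N^{-1})$. The roots become $\alpha(h_N)+O(N^{-1})$, so the bias is negligible.

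By Theorem 2.1(c) and (2.1), the normalized fluctuations of $\hat Q$, $\hat J$ and $\hat\Omega$ converge respectively to
$$\rho,\qquad \Delta(AA^T)+\mathbb E[H\rho H],\qquad \Delta(\omega\omega^T)+\rho+\rho\Lambda Q+Q\Lambda\rho .$$
The last two terms come from the fluctuation of $\hat\Gamma$ inside $\omega_i$. By (2.9), the fluctuation of $\hat Q-\frac Np\hat\Gamma\hat J\hat\Gamma$ converges to
$$\mathcal K_1\rho+\rho Q+Q\rho-\delta\Gamma\Delta(AA^T)\Gamma=\rho Q+Q\rho+\delta\Gamma\Delta(\varsigma)\Gamma .$$

The limiting pair of matrices in (1.2) is $(Q\Lambda Q,Q^2)$. It has simple generalized eigenvalues $\lambda_j$, with normalized eigenvectors $Q^{-1}e_j$. In the first-order perturbation formula the terms containing $\rho$ cancel, and we obtain
$$\sqrt N(\hat\alpha_j-\alpha_j(h_N))\Rightarrow\Delta(\phi_j),$$
where
$$\phi_j=k_j-\varsigma_{w_j},\qquad k_j=(Q^{-1}\omega)_j^2,\qquad w_j=\delta\lambda_jTe_je_j^TT .$$

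By (2.5), $\mathbb Ek_j\varsigma_{w'}=2\lambda_jw'_{jj}$. Therefore $\mathfrak K(w_j,w')=\mathbb E\phi_j\varsigma_{w'}$ for all $w'$, which says that $w(\phi_j)=w_j$. Hence
$$\mathcal I(\phi,\phi_j)=\operatorname{Cov}(\phi,k_j)\quad\text{for every }\phi.\tag{2.10}$$
In particular,
$$\mathcal I(\phi_j,\phi_k)=\operatorname{Cov}(k_j,k_k)-2\delta\lambda_j\lambda_kT_{jk}^2 .$$
Since $Q^{-1}\omega=\xi+T^{1/2}z$, this equals $\mathcal V^*_{jk}$.

Finally, $\hat\alpha$ is a bounded function of the four quantities above, and is smooth near their limit. Its error is therefore at most a constant times their deviation from the reference values, plus $O(N^{-1})$. The squares of the normalized deviations are uniformly integrable, by Theorem 2.1(b). So the second moments converge. ∎

*Proof of Theorem 1.2.* Here the data come from $h$. The array $(U^a)_{a\ge0}$ is then exchangeable up to an exponentially small error; see the end of Subsection 3.2. Thus $B_N-Q_N$ and $\mathbb E_*g(y^1)$ are exponentially small.

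Put $W^a=\zeta(g(y^a))$. Since $g$ is $\mathcal G$-invariant, restricting to a cell does not change its posterior averages. The likelihood ratio is therefore
$$\langle e^{W^1}\rangle\exp\big(-\tfrac12\mathbb Eg^2+o(1)\big).$$

By exchangeability with $W^0$, which is a normalized sum of bounded independent variables, $W^1$ has limiting variance $\mathbb Eg^2$ and $\nu(e^{2W^1})$ is bounded. By Theorem 2.1, $(W^a)_{a\geq1}$ converges to $(\Delta(\psi)+\varepsilon_a)_{a\geq1}$. Here the $\varepsilon_a$ are centered Gaussians of variance $\mathbb Eg^2-\mathcal I(\psi,\psi)$, independent of each other and of $\Delta(\psi)$.

Approximate $\langle W^1\rangle$ and $\langle e^{W^1}\rangle$ in $L^2$ by averages over a large fixed number of replicas. This gives
$$\log\langle e^{W^1}\rangle=\langle W^1\rangle+\tfrac12\big(\mathbb Eg^2-\mathcal I(\psi,\psi)\big)+o_p(1).$$
Take $\Delta_N(g)$ to be the posterior mean of $N^{-1/2}\sum_ig(U^Tx_i)$. ∎

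*Proof of Theorem 1.1(b).* Part (a) holds for every sequence $h_N\to h$. A diagonal argument therefore gives the upper bound.

For the lower bound we may assume $c^T\mathcal V^*c>0$. We use the local asymptotic minimax theorem [23, Theorem 3.11.5]. Suppose a one-parameter family is locally asymptotically normal with information $I>0$, and the target moves by $b\theta N^{-1/2}+o(N^{-1/2})$ at local parameter $\theta$. The theorem says that the normalized local minimax quadratic risk is at least $b^2/I$.

Apply this to the family generated by $\theta g$ in Theorem 1.2. We have $\mathbb E[k_j\mid\xi]=\xi_j^2+T_{jj}$. Together with (2.10), this gives
$$b=\sum_jc_j\,\mathbb E[g\,\xi_j^2]=\mathcal I(\psi,\phi_c),\qquad \phi_c=\sum_jc_j\phi_j .$$
By uniqueness, $Q$ commutes with $\mathcal G$, so $\phi_c$ is $\mathcal G$-invariant. By density and averaging over $\mathcal G$, we can let $\psi\to\phi_c-\mathbb E\phi_c$ in $L^2$. Then $b^2/\mathcal I(\psi,\psi)\to c^T\mathcal V^*c$. ∎

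*Proof of Corollary 1.1.* Regress $A$ linearly on $Q^{-1}\omega$. By (2.1),
$$J\succeq\Lambda(\Sigma+T)^{-1}\Lambda .$$
The inequality is strict in every direction, because $A$ is bounded and a nonzero linear function of $\omega$ is not. Since $\delta J=T^{-1}$, it follows that
$$\Xi:=\Sigma+T-\delta\Lambda T\Lambda\succ0 .$$
On the other hand, $\Sigma+T^0=\delta\Lambda T^0\Lambda$. So $\Xi_{jk}=(\delta\lambda_j\lambda_k-1)(T^0-T)_{jk}$, and
$$T^0-T=\sum_{n\ge1}\delta^{-n}\Lambda^{-n}\,\Xi\,\Lambda^{-n}\succ0 .$$
The stated identity follows by substitution in (1.1). Its right side is twice the entrywise product of the positive definite matrices $\Xi$ and $T^0-T$. It is positive definite by Schur's product theorem. ∎

## 3 Asymptotic result for eigenvectors

Subsections 3.1 and 3.2 use only Subsection 2.1 and Lemma 4.1. In them the data come from $h$, the frame $U=U^0$ is uniform, and the posterior is unrestricted. By Bayes' rule, the true frame and the replicas are exchangeable given the data.

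The function $h$ is Lipschitz. Mollifying it at a large scale shows that $e^h\gamma_r$ is a bounded perturbation of a strongly log-concave measure. By the Bakry–Émery and Holley–Stroock criteria and tensorization [6], the law of $X$ given $U$ satisfies a logarithmic Sobolev inequality with a constant independent of $N$ and $p$. In particular, it satisfies a Poincaré inequality and Gaussian concentration.

### 3.1 A variational formula for the overlap

Take $\lfloor tp\rfloor$ samples and the extra observation
$$Y=\sqrt p\,U\Theta+G,$$
where $\Theta$ is $r\times r$ and $G$ is a standard Gaussian $p\times r$ matrix. Put $S=\Theta\Theta^T$. In this experiment, let $M$ and $\operatorname{Cov}$ be the posterior mean and covariance of $U\in\mathbb R^{pr}$.

**Lemma 3.1.** For all $t\ge0$ and $S\succeq0$, the function $Q\mapsto\frac12\operatorname{tr}SQ+\Phi_t(Q)$ has a largest maximizer $\mathsf Q(t,S)$ in the semidefinite order. Every sequence of dimensions has a subsequence along which, for almost every $(t,S)$,
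$$\mathbb E|\operatorname{Cov}|^2\to0,\qquad U^TM\to\mathsf Q(t,S),\qquad M^TM\to\mathsf Q(t,S)$$
in probability.

*Proof. Step 1: the limiting equation.* Let $p\mathcal F_p(t,S)$ be the relative entropy of the observations with respect to standard Gaussian measure. The usual identities for a Gaussian channel are
$$2\nabla_S\mathcal F_p=\mathbb EM^TM,\qquad \frac d{ds}\mathbb E|M|^2(t,S+sI)=p\,\mathbb E|\operatorname{Cov}|^2 .$$
The matrix $\mathbb EM^TM$ lies between $0$ and $I$. By Jensen's inequality, it increases with $t$ and $S$. Each further sample adds at most $\mathcal E(I)/p$ to $\mathcal F_p$.

We can therefore pass to a subsequence along which $\mathcal F_p$ converges locally uniformly to a Lipschitz function $\mathcal F$. By the second identity, we may also assume that $\mathbb E|\operatorname{Cov}|^2\to0$ almost everywhere.

Let $\ell_p(\Theta)$ be $p^{-1}$ times the log likelihood ratio, as a function of $\Theta$ with $X$, $U$ and $G$ fixed. Its mean is $\mathcal F_p$, and its variance is $O(1/p)$ by the Poincaré inequality. Also $\ell_p+C|\Theta|^2$ is convex. So $\nabla\ell_p\to2(\nabla_S\mathcal F)\Theta$ in probability wherever $\Theta$ is invertible and $\mathcal F(t,\cdot)$ is differentiable. Direct differentiation gives
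$$\nabla\ell_p=U^TM\Theta+\big(p^{-1/2}M^TY-\Theta\big).$$
The bracket is the posterior mean of $p^{-1/2}U^TY-\Theta$, so it is $O(p^{-1/2})$ in $L^2$.

Hence $U^TM\to\mathsf Q:=2\nabla_S\mathcal F$ at these points. Where $\mathbb E|\operatorname{Cov}|^2\to0$ as well, we get $R_{01}\to\mathsf Q$. By exchangeability, $R_{12}$ and $M^TM$ have the same limit. The increment formula (4.3) now gives
$$\partial_t\mathcal F=\mathcal E(\mathsf Q)\quad\text{almost everywhere}.\tag{3.1}$$

The function $\mathsf Q$ is increasing in $(t,S)$. Extend it to every point by taking the limit as $S'\succ S$ decreases to $S$. Then $\frac12\operatorname{tr}(x\mathsf Q)$ is the one-sided derivative of $\mathcal F(t,\cdot)$ in any direction $x\succ0$.

At $t=0$, rotation invariance puts the columns of $M$ in the span of $Y$. Since $Y^TY/p$ and $U^TY/\sqrt p$ concentrate, $M^TM\to S(I+S)^{-1}$. Thus
$$\mathcal F(0,S)=\tfrac12\operatorname{tr}S-\tfrac12\log\det(I+S)=\bar{\mathcal F}(0,S),$$
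where
$$\bar{\mathcal F}(t,S):=\max_Q\big[\tfrac12\operatorname{tr}SQ+\Phi_t(Q)\big].$$
We will show that $\mathcal F=\bar{\mathcal F}$. The directional derivatives of $\bar{\mathcal F}$ then identify $\mathsf Q$, a limit of maximizers, as the largest maximizer. This proves the lemma.

*Step 2: $\mathcal F\ge\bar{\mathcal F}$.* Although $\mathcal E$ need not be convex, Jensen's inequality holds along an increasing family $(Q_s)$. Let $s,s'$ be independent with the same law, and put $\bar Q=\mathbb EQ_s$ and $Q_s^\tau=\bar Q+\tau(Q_s-\bar Q)$. Since $J$ is increasing,
$$\frac d{d\tau}\mathbb E\,\mathcal E(Q_s^\tau)=\tfrac14\mathbb E\operatorname{tr}\big[(J(Q_s^\tau)-J(Q_{s'}^\tau))(Q_s-Q_{s'})\big]\ge0 .$$
Thus $\mathbb E\,\mathcal E(Q_s)\ge\mathcal E(\bar Q)$.

Put $F(t,S)=\epsilon^{-1}\int_0^\epsilon\mathcal F(t,S+sI)\,ds$. The matrices $\mathsf Q(t,S+sI)$ increase with $s$. So (3.1) gives $\partial_tF\ge\mathcal E(2\nabla_SF)$ almost everywhere.

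We have $\mathsf Q(t,S')\preceq\mathsf Q(t,S+|S'-S|I)$ and $0\preceq\mathsf Q\preceq I$. Hence $\nabla_SF$ is Lipschitz in $S$, with constant $O(1/\epsilon)$. Since $F$ is Lipschitz in $t$, it follows that $\nabla_SF$ is jointly continuous. Therefore, for every $S\succeq0$ and $t'<t$,
$$F(t,S)-F(t',S)\ge\int_{t'}^t\mathcal E\big(2\nabla_SF(\tau,S)\big)\,d\tau .\tag{3.2}$$

Fix $0\preceq Q'\prec I$, and put $m(t)=\min_{S\succeq0}[F(t,S)-\frac12\operatorname{tr}SQ']$. The minimum is attained because $F(t,S)\ge\mathcal F(0,S)$. The same inequality gives $m(0)\ge\Phi_0(Q')$.

At a minimizer, $2\nabla_SF\succeq Q'$. By (3.2), the Lipschitz function $m$ has lower left derivative at least $\mathcal E(Q')$. Hence $m(t)\ge\Phi_t(Q')$. Let $\epsilon\to0$ and maximize over $Q'$.

*Step 3: $\mathcal F\le\bar{\mathcal F}$.* The function $\bar{\mathcal F}$ is defined and Lipschitz for all real $t$ and symmetric $S$. Let $\tilde F$ be its mollification at scale $\epsilon^2$.

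The pair $(\partial_t\tilde F,2\nabla_S\tilde F)$ is an average of pairs $(\mathcal E(Q'),Q')$, in which each $Q'$ maximizes at $(t,S)$ up to $O(\epsilon^2)$. Put $\bar Q=2\nabla_S\tilde F$. By concavity of $\Phi_0$,
$$\tfrac12\operatorname{tr}S\bar Q+\Phi_0(\bar Q)+t\,\partial_t\tilde F\ \ge\ \bar{\mathcal F}-C\epsilon^2\ \ge\ \tfrac12\operatorname{tr}S\bar Q+\Phi_t(\bar Q)-C\epsilon^2 .$$
That is,
$$t\big(\partial_t\tilde F-\mathcal E(2\nabla_S\tilde F)\big)\ge-C\epsilon^2 .\tag{3.3}$$

Suppose $\mathcal F>\bar{\mathcal F}$ at some $(t_1,S_1)$. Since $\mathcal F-\bar{\mathcal F}\le Ct$, the function
$$\mathcal F-\tilde F-\epsilon t-\epsilon^2\operatorname{tr}S$$
attains its maximum over $t\le t_1$, $S\succeq0$. For small $\epsilon$, it does so at a point $(t_0,S_0)$ with $t_0$ bounded away from zero.

Varying $S$ in positive directions gives $\mathsf Q\preceq2\nabla_S\tilde F+2\epsilon^2I$ at this point. By (3.1) and monotonicity,
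$$\mathcal F(t_0,S_0)-\mathcal F(t_0-\tau,S_0)\le\tau\,\mathcal E(\mathsf Q(t_0,S_0)).$$
Varying $t$ to the left therefore gives
$$\partial_t\tilde F+\epsilon\le\mathcal E(\mathsf Q)\le\mathcal E(2\nabla_S\tilde F)+C\epsilon^2 .$$
For small $\epsilon$, this contradicts (3.3). ∎

*Proof of Proposition 1.1(i).* The convex function $\delta\mapsto\max\Phi_\delta$ has a second-order expansion at almost every $\delta$. Fix such a point. Every maximizer has the same value of $\mathcal E$, namely the derivative of this function.

Let $Q=\mathsf Q(\delta,0)$, and let $Q'\preceq Q$ be another maximizer. Since $\mathcal E$ is constant on the segment between them, $\operatorname{tr}J(Q)(Q-Q')=0$. By Lemma 2.1, $J(Q)$ has the same range as $Q$. Hence $Q'=Q$.

Now suppose $Q\succ0$ and the Hessian has a null vector. By (2.3), it has a null vector $x\succeq0$, $x\ne0$. Since $\operatorname{tr}Jx>0$, for a large constant $K$ and all small $\epsilon>0$,
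$$\Phi_{\delta+K\epsilon^2}(Q+\epsilon x)\ge\Phi_\delta(Q)+K\epsilon^2\mathcal E(Q)+\epsilon^3 .$$
This contradicts the second-order expansion. ∎

### 3.2 Proof of Theorem 1.3

The next lemma turns a very small chance of success into a short list that contains a success.

**Lemma 3.2.** Let $n\le C_0p$, let $\sigma>0$ be small, and let $\mathcal B$ be a Borel set of $r\times k$ matrices. Suppose an estimator $V$ based on $n$ samples satisfies $\mathbb P(U^TV\in\mathcal B)\ge e^{-\sigma^4p}$. Then, for large $p$, one can compute from the same samples a list of at most $e^{C\sigma^2p}$ frames with the following property. With overwhelming probability, some member $V'$ has $U^TV'\in\mathcal B$. The constant $C$ depends only on $h$ and $C_0$.

*Proof.* After a random rotation of the data, the success probability is the same for every $U$. Fix $U$.

Let $X^\sigma=\sqrt{1-\sigma^2}X+\sigma G'$, with fresh standard Gaussian noise $G'$. This is a sample from the same model, with
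$$e^{h^\sigma(y)}=\mathbb E\exp h\big(\sqrt{1-\sigma^2}\,y+\sigma z\big).$$
Taylor's formula gives $|h^\sigma-h|\le C\sigma^2(1+|y|)$. The chi-square divergence between the two factor laws is therefore $O(\sigma^4)$. By Cauchy–Schwarz, $V(X^\sigma)$ succeeds with probability at least $e^{-C\sigma^4p}$.

Let $\pi(X)$ be its conditional success probability given $X$. The set $\{\pi\ge\frac12e^{-C\sigma^4p}\}$ has probability at least $\frac12e^{-C\sigma^4p}$. By Gaussian concentration, with overwhelming probability $X$ is within distance $C\sigma^2\sqrt p$ of a point $X'$ of this set. Cauchy–Schwarz for shifted Gaussians then gives
$$\pi(X)\ge\pi(X')^2e^{-|X-X'|^2/\sigma^2}\ge e^{-C\sigma^2p}.$$
Repeat $V(X^\sigma)$ independently $e^{2C\sigma^2p}$ times. ∎

To prove that an event is overwhelming, it suffices to do so along a further subsequence of every subsequence. We may therefore use Lemma 3.1. By uniqueness of the maximizer, $\mathsf Q(t,S)\to Q$ as $(t,S)\to(\delta,0)$.

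*The upper bound.* Suppose that some estimators have $\lambda_{\max}(U^TVV^TU-Q)>\epsilon$ with probability $e^{-o(p)}$. Choose $t>\delta$ and $S\succ0$ for which Lemma 3.1 applies and $\mathsf Q(t,S)\preceq Q+\frac\epsilon4I$. Take $\Theta=S^{1/2}$.

For any frame $V'$ computed from $X$, the matrix $p^{-1/2}S^{-1/2}Y^TV'$ estimates $U^TV'$. It does so to any fixed accuracy, with failure probability $e^{-cp}$. Apply Lemma 3.2 with $C\sigma^2<c/2$, and use $Y$ to choose from the list. We obtain an estimator $V''(X,Y)$ with
$$\lambda_{\max}(U^TV''V''^TU-Q)>\epsilon/2$$
with probability tending to one.

However, $\mathbb E|(U-M)^TV''|^2\le C\,\mathbb E|\operatorname{Cov}|\to0$. So $U^TV''V''^TU\preceq M^TM+o_p(1)$, which is a contradiction. This proves the first statement of Theorem 1.3.

*Identification.* For a square contraction $B$, let $\mu_B$ be the law of $B^T\xi+(I-B^TB)^{1/2}z$. This is the law of $V^Tx_i$ for a fixed frame with $U^TV=B$. We claim that
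$$BB^T\preceq Q\ \text{ and }\ \mu_B=\mu_{Q^{1/2}}\quad\Longrightarrow\quad B\in\mathcal GQ^{1/2}.$$

Write $B=LQ^{1/2}$, and let $\chi(\theta)=\log\mathbb Ee^{\theta^T\xi}-|\theta|^2/2$. Equality of the laws means $\chi\circ L=\chi$. Comparing second moments gives $L^T\Lambda L=\Lambda$, so $|\det L|=1$. Together with $LQL^T\preceq Q$, this forces $LQL^T=Q$.

The relative entropy of $\mu_{B'}$ is $\mathcal E(B'B'^T)$, and $\mu_{LB'}=\mu_{B'}$ for $B'$ near $Q^{1/2}$. Differentiating gives $L^TJL=J$. Thus $L$ commutes with $\delta QJ=Q^2(I-Q)^{-1}$, and hence with $Q$. So $L$ is orthogonal, and $\chi\circ L=\chi$ shows that $L\in\mathcal G$.

*Attainment.* Fix $\epsilon>0$. By the claim and compactness, there are finitely many bounded continuous test functions and a tolerance $\epsilon'>0$ with the following property. If $BB^T\preceq Q+\epsilon'I$, and the test functions have means within $\epsilon'$ under $\mu_B$ and $\mu_{Q^{1/2}}$, then $B$ is within $\epsilon$ of $\mathcal GQ^{1/2}$.

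Choose $t<\delta$ close to $\delta$, then $\sigma$ small, and then $S$ with $\operatorname{tr}S\le\sigma^4/2$, such that Lemma 3.1 applies. The frame $V=M(M^TM)^{-1/2}$ has $U^TV\to\mathsf Q(t,S)^{1/2}$, and this limit is as close to $Q^{1/2}$ as we wish.

Now replace $Y$ by pure noise. By Cauchy–Schwarz, the resulting estimator is still successful with probability at least $\frac14e^{-p\operatorname{tr}S}$. Lemma 3.2 gives a list containing a successful frame, computed from the first $\lfloor tp\rfloor$ samples.

Use the remaining samples to estimate the test means for each member of the list, and select the best fit to $\mu_{Q^{1/2}}$. For small $\sigma$, Hoeffding's inequality and a union bound show that the selected frame $V$ meets the tolerance. It also obeys the upper bound already proved. Hence, with overwhelming probability, $U^TV$ is within $\epsilon$ of $\mathcal GQ^{1/2}$.

*The posterior.* By exchangeability, the same statement holds for each replica. So $U^{aT}V=O_aQ^{1/2}+O(\epsilon)$ for some $O_a\in\mathcal G$.

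For $a\ne b$, a frame whose span contains $V$ and $U^b$ is a randomized estimator of $U^a$. Apply the upper bound to this frame. Since $O_aQO_a^T=Q$, the projection of $U^a$ onto the part of its span orthogonal to $V$ is $O(\sqrt\epsilon)$. Therefore
$$R_{ab}=O_aQO_b^T+O(\sqrt\epsilon).$$

We have $\operatorname{tr}QO<\operatorname{tr}Q$ for $O\in\mathcal G\setminus\{I\}$. So restricting to the cell of $U^0$ amounts to taking every $O_a=O_0$. In the notation of Subsection 2.2, for every $\epsilon>0$ and $a\neq b$,
$$\nu\big(|R_{ab}-Q|>\epsilon\big)\le e^{-c(\epsilon)N}\quad\text{for large }N.\tag{3.4}$$

Up to an exponentially small error, the restricted law of finitely many replicas is the unrestricted law conditioned on all their overlaps being near $Q$. The latter law is exchangeable. It also follows that the cells of $U^0$ and of a posterior draw give the same measure, up to $\mathcal G$ and an exponentially small error. Since
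$$U^T\hat V\hat V^TU=\langle R_{01}\rangle\langle R_{12}\rangle^{-1}\langle R_{01}\rangle^T,\tag{3.5}$$
the second statement of Theorem 1.3 follows. ∎

If the data come from $h_N$ with $\|h_N-h\|_\infty\to0$, their density changes by a factor $e^{o(N)}$. So (3.4) holds for such data as well.

### 3.3 Proof of Theorem 1.4

Here $B_N-Q_N$ is exponentially small. Thus (2.8) says that $\nabla\Phi_{N/p}(Q_N)=O(N^{-1})$. By nondegeneracy of the Hessian, $Q_N=Q+o(N^{-1/2})$. By (3.5),
$$\sqrt N\operatorname{tr}\mathsf C(U^T\hat V\hat V^TU-Q)=\langle2\operatorname{tr}\mathsf C\rho_{01}-\operatorname{tr}\mathsf C\rho_{12}\rangle+o_p(1).$$
Theorem 2.1 gives the joint Gaussian limit.

The definition of $W$ reads $\mathcal K_1W=\delta\Gamma\mathsf C\Gamma$. Hence $\delta\operatorname{tr}\mathsf Cx=(W,\mathcal K_1x)_\Gamma$ for every $x$. By exchangeability, the covariance of $\mathsf a_j$ with $\operatorname{tr}(\mathsf{CE})$ equals its covariance with $\operatorname{tr}\mathsf C\rho$. By (2.9),
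$$\operatorname{tr}\mathsf C\rho=\Delta(A^TWA+\varsigma_W).$$
Now (2.10) and (2.5) give the stated covariance.

For the variance we use the equations of Subsection 4.2 with $Z=\operatorname{tr}\mathsf C\rho_{34}$. Let $x_{ab}$ be the limiting covariance of $\rho_{ab}$ with $Z$. By exchangeability, the required variance is $\operatorname{tr}\mathsf C(4x_{13}-3x_{12})$, and the row sum $y=x_{1\cdot}$ equals $2(x_{13}-x_{12})$.

For this $Z$ we have $d_{3b}=\mathsf C(Q_{4b}-Q^2)$ and $d_{4b}=\mathsf C(Q_{3b}-Q^2)$, and the other $d_{ab}$ vanish. So (4.10) becomes
$$(\mathcal Mx)_{ab}=\delta\Gamma\mathsf C\Gamma\,\mathbb 1_{\{a,b\}=\{3,4\}} .$$
By (4.8) and (4.9),
$$x_\bullet=2W,\qquad \mathcal Ky=2(\mathcal K_2W)^T,\qquad \mathcal K_1x_{12}=\mathcal K_2y+(\mathcal K_2y)^T-2\mathcal K_3W .$$
The variance is therefore
$$\operatorname{tr}\mathsf C(2y+x_{12})=\frac1\delta(W,\,2\mathcal Ky-2\mathcal K_3W)_\Gamma=\frac2\delta(W,\,2\mathcal K_2W-\mathcal K_3W)_\Gamma .$$
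This is the stated formula. ∎

## 4 Proof of the central limit theorem

For a sequence $(s_a)_{a\ge0}$ that is constant for $a>k$, define
$${\sum_a}'s_a=\sum_{a=0}^ks_a-k\,s_{k+1}.$$
The value does not depend on the choice of $k$. A constant sequence $s$ sums to $s$, and its sum with one index omitted is zero.

We consider arrays with $x_{aa}=0$ and $x_{ba}=x_{ab}^T$ that are invariant under permutations of the indices above some $k$. For fixed $k$ they form a finite-dimensional space. Put
$$x_{a\cdot}={\sum_b}'x_{ab},\qquad x_\bullet={\sum_a}'x_{a\cdot}.$$

Let $h_0$ be the true log density and let $h_a=h$ for $a\ge1$. Put $D_a=\nabla_{y^a}+\nabla h_a(y^a)$.

### 4.1 Adding one sample

Let $U^0$ be a random frame and $\mu$ a random probability measure on frames. Given them, draw a new sample $x$ from the model $(h_0,U^0)$. Draw replicas from $\mu$ reweighted by $e^{h(U^Tx)}$, and put $y^a=U^{aT}x$. Write $\nu$ for the expectation, and $\nu_0$ for the expectation without reweighting.

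Fix a reference pair $(B,Q')$. Let $F$ depend on $U^0,\dots,U^k$ and on the old data, but not on $x$. Let $\Psi(y^0,\dots,y^k)$ be $C^4$, with derivatives of polynomial growth. Put $\varrho=\max_{a,b\le k+4}|R_{ab}-Q_{ab}|$.

**Lemma 4.1.** We have $\nu(|F\Psi|)\le C\nu(|F|)$ and
$$\nu(F\Psi)=\nu(F)\,\mathbb E_*\Psi+O\big(\nu(|F|\varrho)\big).\tag{4.1}$$
If $\mathbb E_*\Psi=0$, then with $x_{ab}=\nu\big(F(R_{ab}-Q_{ab})\big)$,
$$\nu(F\Psi)=\tfrac12{\sum_a}'{\sum_b}'\mathbb E_*\big[D_a^Tx_{ab}D_b\Psi\big]+O\big(\nu(|F|\varrho^2)\big).\tag{4.2}$$
If $h_0=h$ and $B=Q'$, then
$$\mathbb E\log\int e^{h(U^Tx)}\,d\mu(U)=\mathcal E(Q')+O(\nu_0(\varrho)).\tag{4.3}$$
The constants depend only on $k$ and on the bounds for $h$, $h_0$ and $\Psi$.

*Proof.* Take $x$ standard Gaussian and insert the weight $e^{h_0(y^0)}$. Let $(\tilde y^a)$ be an independent Gaussian array with covariances $Q_{ab}$. For $a\ge1$, realize it as $\tilde y^a=\omega+(I-Q')^{1/2}z^a$, and treat $z^a$ as part of the replica. Put
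$$y^a_t=\sqrt t\,U^{aT}x+\sqrt{1-t}\,\tilde y^a .$$
With $\langle\cdot\rangle_0$ the unweighted replica average, define
$$\nu_t(F\Psi)=\mathbb E\ \frac{e^{h_0(y^0_t)}\big\langle F\,\Psi(y_t)\prod_{a=1}^ke^{h(y_t^a)}\big\rangle_0}{\langle e^{h(y_t^1)}\rangle_0^{\,k}} .$$
Then $\nu_1=\nu$ and $\nu_0(F\Psi)=\nu_0(F)\,\mathbb E_*\Psi$.

Each $y_t^a$ is standard Gaussian before reweighting. Gaussian integration by parts therefore has no diagonal terms, and gives
$$\frac d{dt}\nu_t(F\Psi)=\tfrac12{\sum_a}'{\sum_b}'\nu_t\big(F\,D_a^T(R_{ab}-Q_{ab})D_b\Psi\big).$$
The terms with indices $k+1$ and $k+2$ come from the denominator.

By Jensen's inequality, $\langle e^h\rangle_0^{-k}\le\langle e^{-kh}\rangle_0$. Since $h$ and $h_0$ grow at most linearly, $\nu_t(|F\Psi|)\le C\nu_0(|F|)$. Taking $\Psi=1$ in the derivative formula, Gronwall's inequality gives $\nu_0(|F|)\le C\nu(|F|)$.

Taylor expansion to first and second order now gives (4.1) and (4.2) with $\nu_0$ on the right. One more use of the derivative formula replaces $\nu_0$ by $\nu$ within the stated errors.

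For (4.3), interpolate the logarithm in the same way. Its value at $t=0$ is $\mathcal E(Q')$. Its derivative is
$$\nu_t\Big[\nabla h(y^0)^T(R_{01}-Q')\nabla h(y^1)-\tfrac12\nabla h(y^1)^T(R_{12}-Q')\nabla h(y^2)\Big],$$
which is $O(\nu_0(\varrho))$. ∎

### 4.2 Proof of Theorem 2.1(a) and (b)

By (3.4), $B_N,Q_N\to Q$. Write $\|\cdot\|$ for the norm in $L^2(\nu)$, and put
$$\mathfrak s=1+\|\rho_{01}\|+\|\rho_{12}\|=o(\sqrt N).$$
All variables below have moments bounded by powers of $N$. So (3.4) gives, for any two of them,
$$\nu(\varrho|F_1F_2|)\le o(1)\|F_1\|\|F_2\|+O(N^{-10}).\tag{4.4}$$
Let $Z$ be a linear statistic, and let $\varphi$ have bounded first and second derivatives. Put $x_{ab}=\nu(\rho_{ab}\varphi(Z))$.

*Step 1: sample averages.* Write $\Psi^\circ=\Psi-\mathbb E_*\Psi$ and $Z_-=Z-N^{-1/2}\Psi_Z^\circ(y_N)$. By symmetry among the samples and Taylor's formula,
$$\nu[\zeta(\Psi)\varphi(Z)]=\sqrt N\,\nu[\Psi^\circ(y_N)\varphi(Z_-)]+\nu[\Psi^\circ(y_N)\Psi_Z^\circ(y_N)\varphi'(Z_-)]+O(N^{-1/2}).$$
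Apply (4.2) to the first term and (4.1) to the second, and use (4.4). This gives
$$\nu[\zeta(\Psi)\varphi(Z)]=\tfrac12{\sum_a}'{\sum_b}'\mathbb E_*[D_a^Tx_{ab}D_b\Psi^\circ]+\operatorname{Cov}_*(\Psi,\Psi_Z)\,\nu[\varphi'(Z)]+o\big(\mathfrak s(1+\|Z\|)\big).\tag{4.5}$$
This step also applies to $\Psi=\nabla h_N(y^0)\nabla h(y^1)^T$, which is bounded in $C^4$.

Taking $Z=\zeta(\Psi)$ and $\varphi(s)=s$ shows that $\|\zeta(\Psi)\|=O(\mathfrak s)$. So the error in (4.5) is $o(\mathfrak s^2)$. Within the same error, we may replace $\mathbb E_*$ by its limit, and we do so in the coefficients from now on.

Under the limit law, integration by parts turns $D_a$ into $\nabla_{\omega_a}+A$ acting on the conditional mean. For centered $\Psi=\Psi(y^1,y^2)$, the double sum in (4.5), including the factor $\frac12$, is therefore
$$\mathbb E\Big[\nabla_1^Tx_{12}\nabla_2\tilde\phi+(\nabla_1\tilde\phi)^Tx_{1\cdot}A+(\nabla_2\tilde\phi)^Tx_{2\cdot}A+\tfrac12\phi\,A^Tx_\bullet A\Big].\tag{4.6}$$
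The same formula holds for any other pair of indices.

*Step 2: integration by parts on frames.* Fix $a\ge1$, $b\ne a$ and $i,j\le r$, and put $v=(U^b-U^aR_{ab})e_j$. Given the other columns, the $i$-th column of $U^a$ is a priori uniform on a sphere of dimension $p-r$. On this sphere, $v$ is a tangent field with divergence $-(p-r)(R_{ab})_{ij}$. Hence
$$(p-r)\,\nu[(R_{ab})_{ij}F]=\nu[\partial_vF]+\sum_n\nu\big[\partial_ih(y_n^a)\,(v^Tx_n)\,F\big],\tag{4.7}$$
where $\partial_v$ differentiates that column along $v$.

This identity holds up to an exponentially small error. To avoid the boundary of the cell, insert a smooth cutoff in $R_{0a}$ that equals one near $Q$, and use (3.4).

Next integrate $v^Tx_n$ by parts. Since $v^TU^a=0$, the factor $\partial_ih(y^a_n)$ is not differentiated. Put $P_{ac}=N^{-1}\sum_n\nabla h_a(y_n^a)\nabla h_c(y_n^c)^T$. We obtain the matrix identity
$$\nu[FR_{ab}]-\frac N{p-r}{\sum_{c\ne a}}'\nu\big[F\,P_{ac}(R_{cb}-R_{ca}R_{ab})\big]=\frac{\nu[\mathcal D_{ab}F]}{p-r},$$
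where
$$(\mathcal D_{ab})_{ij}=\partial_v+\sum_n\partial_ih(y_n^a)\,v^T\nabla_{x_n}.$$
Call this identity $(*)$.

First take $F=1$. Because $\nu(R_{ab}-Q_{ab})=0$, formula (4.2) shows that $\nu(P_{ac})$ differs from its reference value by $O(\mathfrak s^2/N)$. Products of two fluctuations have the same order. So the reference values satisfy $(*)$, with right side zero, up to $O(\mathfrak s^2/N)$.

Now take $F=\varphi(Z)$, multiply $(*)$ by $\sqrt N$, and linearize. The constant term is $O(\mathfrak s^3/\sqrt N)=o(\mathfrak s^2)$. Every nonlinear term contains an overlap fluctuation, so it is $o(\mathfrak s^2)$ by (4.4).

The matrix $N^{-1/2}\mathcal D_{ab}Z$ is polynomial in the overlaps and affine in sample averages. So it converges in $L^2$ to a constant matrix $d_{ab}$. Put $\pi_{ab}=\nu[\varphi(Z)\,\zeta(\nabla h_a(y^a)\nabla h_b(y^b)^T)]$. Using $\delta J=Q\Gamma^{-1}$, we find
$$\Gamma^{-1}\big(x_{ab}-Qx_{b\cdot}^T+Qx_{a\cdot}^TQ\big)-\delta(\pi_{ab}+\pi_{a\cdot}Q)\Gamma=\delta\,d_{ab}\,\nu[\varphi'(Z)]+o(\mathfrak s^2).$$
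Here the dotted sums for $\pi$ and $d$ run over $b\ne a$.

Sum this equation over $b\ne a$, multiply the sum by $Q$ on the right, and subtract it from the equation. After multiplication by $\Gamma$ on the left, the left side becomes
$$x_{ab}-Qx_{b\cdot}^T-x_{a\cdot}Q+Qx_\bullet Q-\delta\Gamma\pi_{ab}\Gamma .$$
By (4.5) and (4.6), the part of $\pi_{ab}$ that is linear in $x$ is
$$\mathbb E\big[Hx_{ab}H+Hx_{a\cdot}AA^T+AA^Tx_{b\cdot}^TH\big]+\tfrac12\operatorname{Cov}(A^Tx_\bullet A,AA^T).$$
We are led to the operator
$$(\mathcal Mx)_{ab}=\mathcal K_1x_{ab}-\mathcal K_2x_{a\cdot}-(\mathcal K_2x_{b\cdot})^T+\mathcal K_3x_\bullet\qquad(a\ne b).\tag{4.8}$$
Its sums are
$$(\mathcal Mx)_{a\cdot}=\mathcal Kx_{a\cdot}-(\mathcal K_2x_\bullet)^T,\qquad(\mathcal Mx)_\bullet=\mathcal K_1x_\bullet .\tag{4.9}$$
We have shown that, for $a\geq1$ and $b\ne a$,
$$(\mathcal Mx)_{ab}=\delta\Gamma\Big[\operatorname{Cov}_*\big(\nabla h(y^a)\nabla h(y^b)^T,\Psi_Z\big)\Gamma+d_{ab}-d_{a\cdot}Q\Big]\nu[\varphi'(Z)]+o(\mathfrak s^2).\tag{4.10}$$
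Transposition gives the entries with $a=0$.

*Step 3: solving the system.* Suppose $\mathcal Mx=0$. By (4.9) and Lemma 2.2, first $x_\bullet=0$, and then every $x_{a\cdot}=0$. By (4.8), $x=0$. So $\mathcal M$ is injective on each of our finite-dimensional spaces of arrays.

Take $\varphi(s)=s$, and let $Z$ run over the entries of $\rho_{01}$ and $\rho_{12}$. Then (4.10) gives $\mathfrak s^2=O(1)+o(\mathfrak s^2)$. Hence $\mathfrak s=O(1)$.

Now (4.5) and (4.10) show that, for any linear statistics $Z$ and $Z'$,
$$\nu[Z'\varphi(Z)]=[Z',Z]\,\nu[\varphi'(Z)]+o(1),$$
where the constant $[Z',Z]$ does not depend on $\varphi$ or on $(h_N)$. The choice $\varphi(s)=s$ identifies it as the limiting covariance. The choice $Z'=Z$ gives Stein's equation for every weak limit of $Z$, so the limit is centered Gaussian. Joint convergence follows from the Cramér–Wold device.

The posterior mean $\langle Z\rangle$ is within $C/\sqrt m$ in $L^2$ of the average of $m$ copies of $Z$ on disjoint sets of replicas. This proves (b).

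For (a), write out $(*)$ with $F=1$, for $(a,b)=(1,0)$ and $(1,2)$. Drop the subscript $N$ on $B$, $Q$, $\Gamma$ and $J$, and let $J_0$ be the reference value of $P_{10}$. Up to $O(N^{-1})$,
$$B^T=\tfrac Np\big[J_0(I-BB^T)-J\Gamma B^T\big],\qquad Q=\tfrac Np\big[J_0B\Gamma+J\Gamma^2\big].$$
Multiply the first equation by $B$ on the right, and eliminate $J_0B$ with the second. The result is (2.8). ∎

### 4.3 Proof of Theorem 2.1(c)

By part (b), we may calculate covariances with $h_N=h$, when the replicas and the true frame are exchangeable.

For $\Psi=\Psi(y^1,y^2)$, put
$$Y_{12}(\Psi)=\zeta(\Psi)-\mathbb E[\nabla_1^T\rho_{12}\nabla_2\tilde\phi],$$
where the expectation is over $\omega$ only. Let $Z$ be a linear statistic not involving replicas 1 and 2, and put $x_{ab}=[\rho_{ab},Z]$. Then $x_{1\cdot}=x_{2\cdot}$, and we write this matrix as $Qw$. By (4.5), (4.6) and (2.4),
$$[Y_{12}(\Psi),Z]=\operatorname{Cov}\Big(\phi,\ \mathbb E_*[\Psi_Z\mid\omega]+\varsigma_w+\tfrac12A^Tx_\bullet A\Big).\tag{4.11}$$
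For fixed $Z$, this depends on $\Psi$ only through $\phi$, and is continuous in $\phi\in L^2$.

Take $Z=\zeta(g(y^3))$ and $\psi=\mathbb E[g\mid\omega]$. By exchangeability, $x_{3b}$ does not depend on $b\neq3$, so $x_{3\cdot}=0$. Likewise $x_{a\cdot}$ does not depend on $a\ne3$. So $x_\bullet=x_{3\cdot}=0$.

In this case $d_{1b}=\mathbb E[A\nabla g(\xi)^T](Q_{3b}-Q^2)$. Sum (4.10) over $b\ne1$, and use
$$\nabla\psi=\mathbb E[\nabla g\mid\omega]+\operatorname{Cov}(g,\nabla h\mid\omega).$$
This gives
$$\mathcal K(Qw)=\delta\,\Gamma\,\mathbb E[A\nabla\psi^T]\,\Gamma .$$
Pair this with $Qw'$. By (2.6) and (2.4), $\mathfrak K(w,w')=\mathbb E\psi\varsigma_{w'}$ for all $w'$. So $w=w(\psi)$, and (4.11) equals $\mathcal I(\phi,\psi)$.

Now fix $\Psi'$, with conditional mean $\phi'$. By (4.11), $[Y_{12}(\Psi),Y_{34}(\Psi')]$ is a continuous function of $\phi$. By symmetry of the covariance, it equals $\mathcal I(\phi,\phi')$ on the dense set of functions $\phi=\mathbb E[g\mid\omega]$. Hence it equals $\mathcal I(\phi,\phi')$ for every $\Psi$. The limits of the variables $\langle Y_{12}(\Psi)\rangle$ thus define the process $\Delta$.

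It remains to prove (2.9). Apply (4.7) with $(a,b)=(1,2)$ and $F=Z-\nu(Z)$, where $Z$ does not involve replicas 1 and 2. The derivative term vanishes. Linearize, using $\mathbb E[\nabla h(\xi)\xi^T]=\Lambda$. We find that
$$(\delta^{-1}I+\Lambda)\rho_{12}-\zeta(\Psi_0),\qquad \Psi_0=\nabla h(y^1)(y^2-Qy^1)^T,$$
has zero limiting covariance with every such $Z$. Taking for $Z$ a copy of the same statistic on replicas 3 and 4, we see that its posterior mean tends to zero in $L^2$.

By (2.1) and the identity $\mathbb E[\nabla h(\xi)\xi^T\mid\omega]=A\omega^T+(H+AA^T)\Gamma$, the function $\Psi_0$ has
$$\phi=(AA^T+\varsigma)\Gamma,\qquad \nabla_1^T\rho\,\nabla_2\tilde\phi=H\rho\,(I+H\Gamma).$$
Consequently
$$(\delta^{-1}I+\Lambda)\rho=\Delta(AA^T+\varsigma)\Gamma+(\Lambda-J)\rho+\mathbb E[H\rho H]\Gamma .$$
Multiply on the left by $\delta\Gamma$, and use $\Gamma(I+\delta J)=I$. This is (2.9). ∎

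## 5 Conclusion

We determined the exact limits of joint estimation in the spiked population model with dependent non-Gaussian factors. A single $r\times r$ matrix $Q$, given by a variational formula, fixes the best eigenvector angles. Together with the fourth moments of the factors, it also fixes the best covariance matrix for the eigenvalues. The estimator (1.2) attains this covariance, and the sample eigenvalues fall short of it by the explicit amount in Corollary 1.1.

The results assume Gaussian noise, distinct spikes, and a factor law in $\mathcal H$. This class excludes exactly Gaussian factors with non-unit variance. We have not treated the exceptional values of $\delta$, or the case in which $Q$ is singular. The estimator uses a working law close to the true one, and we do not claim that it can be computed in polynomial time.
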